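\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\risk}{\mathcal{R}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bu}{\mathbf{u}}
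\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\bom}{\boldsymbol{\omega}}
\newcommand{\bD}{\boldsymbol{\Delta}}
\newcommand{\hw}{\hat{\mathbf{w}}}
\newcommand{\tw}{\tilde{\mathbf{w}}}
\newcommand{\spn}{\operatorname{span}}

\title{Exact Asymptotics of Gradient Descent\\ on Every Separable Multiclass Dataset}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On linearly separable data, gradient descent with an exponentially tailed loss favors the hard-margin SVM solution $\hw$. For multiclass losses, \citet{ravi2024} proved that $\bw(t)-\hw\log t$ stays bounded if the loss is convex, the learning rate is small, and a certain equation in the SVM dual variables is solvable. They conjectured that this equation is solvable for almost all datasets. We determine the iterates up to a \emph{vanishing} error on \emph{every} separable dataset: $\bw(t)$ equals a finite sum of iterated-logarithm terms, plus a constant vector, plus $o(1)$. The loss may be nonconvex, and its tail need only be asymptotically exponential. For a large class of losses that includes cross-entropy, the result holds at every constant learning rate, and also almost surely for stochastic gradient descent. We show that the assumption on the dual variables is necessary and sufficient for a bounded residual, and we prove the conjecture. Consequently, $\bw(t)-\hw\log t$ converges for almost every separable multiclass dataset.
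\end{abstract}

\section{Introduction}

An overparameterized model can fit its training data in many ways, and the training algorithm decides which fit is returned. This preference is called the \emph{implicit bias} of the algorithm. The basic example is linear classification of separable data. For two classes, \citet{soudry2018} showed that gradient descent on an exponentially tailed loss diverges like $\hw\log t$, where $\hw$ solves the hard-margin SVM.

\citet[Theorem 3.4]{ravi2024} carried this result to a general family of multiclass losses, the permutation equivariant and relative margin-based (PERM) losses of \citet{wang2024}. Their theorem requires a convex smooth loss and a small learning rate. It also assumes that the dataset admits a vector $\tw$ that reproduces the SVM dual variables. It concludes that the residual $\bw(t)-\hw\log t$ is bounded. In this work we remove the assumption on the dataset, weaken those on the loss and the learning rate, and strengthen boundedness to convergence. We also settle when their assumption holds.

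\subsection{Contributions}

\paragraph{An expansion with vanishing error on every dataset (Theorem~\ref{thm:main})}
We prove that
\[
\bw(t)=\hw^{(1)}\log t+\hw^{(2)}\log\log t+\dots+\hw^{(M)}\log^{\circ M}t+\tw+o(1).
\]
Here $\hw^{(1)}=\hw$, and $M$ and the $\hw^{(m)}$ depend only on the data. For cross-entropy, the PairLogLoss and many nonconvex losses, the learning rate is arbitrary. To our knowledge, convergence of the remainder on all datasets is new even for binary logistic regression with a small learning rate. The same expansion holds for stochastic gradient descent (Theorem~\ref{thm:sgd}).

\paragraph{Existence of $\tw$ for almost all datasets (Theorem~\ref{thm:generic})}
The dataset assumption of \citet{ravi2024} is equivalent to $M=1$. We prove that it holds outside a set of measure zero, for any number of samples, features and classes. This is their Conjecture H.1.

\paragraph{The role of convexity (Definition~\ref{def:plateau})}
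\citet{ravi2024} ask whether convexity can be dispensed with. It cannot simply be deleted (Appendix~\ref{app:counter}). We show that it can be replaced by the requirement that the gradient of the loss is small only when all margins are large.

\subsection{Related Work}

For two classes and a small learning rate, \citet[Theorem 3]{soudry2018} bound the residual by $O(\log\log t)$ on all separable datasets and by $O(1)$ on almost all. Their treatment of degenerate data (Theorem 13 there) gives an expansion in iterated logarithms with a \emph{bounded} remainder. That form of expansion, and the recursion of SVM problems behind it, are their ideas. They prove that the residual \emph{converges} for almost all datasets whose support vectors span the data (Theorem 4 there). \citet{ji2019,ji2021} obtain directional rates by other methods, and \citet{nacson2019} treat binary SGD with a small fixed learning rate.

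For multiclass cross-entropy, margin maximization is known without an assumption on the dual variables \citep{lyu2020}, and \citet{fan2025} give margin rates for normalized steepest descent. These results do not control the residual. The multiclass theorems that do, \citet[Theorem 7]{soudry2018} and \citet[Theorem 3.4]{ravi2024}, both assume that $\tw$ exists. The revised version of the first paper explains that its binary genericity proof does not carry over, and it repeats the conjecture. A similar condition is assumed, and tested numerically, in recent work on in-context learning \citep{icl2026}.

\citet{wu2023} establish the implicit bias of binary logistic regression at any constant learning rate, for nondegenerate data spanned by the support vectors. Later work on large learning rates concentrates on how fast the loss decreases, for two classes \citep{wu2024,bao2025} and for multiclass cross-entropy \citep{musat2026,emmanouilidis2026}. From this literature we take the strategy of reaching a stable region by the perceptron argument of \citet{novikoff1962}. A supermartingale argument that keeps SGD in that region appears in \citet{emmanouilidis2026}.

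Our proof of the conjecture studies a linear space known in discrete geometry as a space of parallel redrawings \citep{whiteley1989}. The projective invariance of such spaces is a classical idea in that field. We verify the instance we need directly.

\subsection{Notations}

There are $K\ge2$ classes, $d\ge1$ features and $N\ge1$ samples, and $[K]=\{1,\dots,K\}$. We write $\be_k$ for the standard basis of $\R^K$, $\one$ for the all-ones vector, and $\one_A$ for the indicator vector of a set $A$. Norms are Euclidean, $\preceq$ is the entrywise order, and $\min\bu$ is the smallest entry of $\bu$. The orthogonal projector onto a subspace $V$ is $\bP_V$. We identify a matrix $\bW\in\R^{d\times K}$ with the vector $\bw\in\R^{dK}$ that stacks its columns $\bw_1,\dots,\bw_K$. Thus $(\ba\otimes\bx)^\top\bw=\bx^\top\bW\ba$. The $m$-fold iterated logarithm is $\log^{\circ m}$.

\section{Multiclass Loss Functions}

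\subsection{PERM losses}

A multiclass loss assigns a value $\mathcal L_y(\bv)$ to a label $y\in[K]$ and a score vector $\bv\in\R^K$. By the characterization of \citet{wang2024}, which may be taken as the definition here, the PERM losses are those of the form
\[
\mathcal L_y(\bv)=\psi\big((v_y-v_k)_{k\ne y}\big)
\]
for a symmetric function $\psi:\R^{K-1}\to\R$, called the \emph{template}. Cross-entropy has template $\log(1+\sum_ie^{-u_i})$, the PairLogLoss has $\sum_i\log(1+e^{-u_i})$, and the exponential loss has $\sum_ie^{-u_i}$. All templates below are continuously differentiable.

\subsection{Regularity assumptions on loss functions}

The first condition takes the place of convexity. It is a multiclass counterpart of the condition $\limsup_{u\to-\infty}\psi'(u)<0$ of \citet{soudry2018}.

\begin{definition}\label{def:plateau}
The template is \emph{decreasing without plateaus} if $\nabla\psi\preceq\zero$ everywhere and
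\[
\inf\{\|\nabla\psi(\bu)\|:\min\bu\le b\}>0\qquad\text{for every }b\in\R.
\]
\end{definition}

The second condition is used only for large learning rates and for SGD.

\begin{definition}\label{def:growth}
The template has \emph{mild growth} if, as $\|\bu\|\to\infty$,
\[
\|\nabla\psi(\bu)\|=o(\|\bu\|)\qquad\text{and}\qquad\max\{-\nabla\psi(\bu)^\top\bu,\,0\}=o(\|\bu\|).
\]
\end{definition}

For a convex nonnegative template the second requirement is automatic, so mild growth asks only that the gradient grow sublinearly.

\subsection{Asymptotic exponential tail property}

\begin{definition}\label{def:tail}
The template has an \emph{asymptotically exponential tail} with constant $c>0$ if, for every $i\in[K-1]$,
\[
-e^{u_i}\frac{\partial\psi}{\partial u_i}(\bu)\longrightarrow c\qquad\text{as }\min\bu\to\infty.
\]
\end{definition}

The tail property of \citet{ravi2024} places this quantity between $c(1-\sum_re^{-u_r})$ and $c$ when $\min\bu$ is large. It therefore implies ours, which prescribes neither the rate nor the side of the convergence. Appendix~\ref{app:losses} shows that every loss they allow is also decreasing without plateaus. It also shows that cross-entropy and the PairLogLoss have mild growth, and it gives nonconvex examples.

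\section{Main Result}

Let $(\bx_n,y_n)\in\R^d\times[K]$, $n\in[N]$, be the dataset, and let $\bX\in\R^{d\times N}$ have columns $\bx_n$. Define
\[
\cJ=\{(n,k):n\in[N],\ k\ne y_n\},\qquad \bz_{n,k}=(\be_{y_n}-\be_k)\otimes\bx_n .
\]
Then $\bz_{n,k}^\top\bw=(\bw_{y_n}-\bw_k)^\top\bx_n$ is a relative margin. With $\bu_n(\bw)=(\bz_{n,k}^\top\bw)_{k\ne y_n}$, the risk and the gradient descent iterates are
\[
\risk(\bw)=\sum_{n=1}^N\psi(\bu_n(\bw)),\qquad \bw(t+1)=\bw(t)-\eta\nabla\risk(\bw(t)).
\]

\begin{assumption}\label{as:plateau}
The template is decreasing without plateaus.
\end{assumption}
\begin{assumption}\label{as:tail}
The template has an asymptotically exponential tail with constant $c$.
\end{assumption}
\begin{assumption}\label{as:sep}
The family $(\bz_j)_{j\in\cJ}$ is \emph{separable}: some $\bw$ satisfies $\bz_j^\top\bw\ge1$ for all $j$.
\end{assumption}

Any nonempty finite separable family $(\bz_j)$ has an SVM solution and a support set,
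\[
\hw=\operatorname{argmin}\{\|\bw\|^2:\bz_j^\top\bw\ge1\text{ for all }j\},\qquad \cS=\{j:\bz_j^\top\hw=1\}.
\]
A \emph{dual solution} is a nonnegative vector $(\alpha_j)_{j\in\cS}$ with $\hw=\sum_{j\in\cS}\alpha_j\bz_j$. One exists by the KKT conditions, but it need not be unique. Put
\[
\cS^+=\{j\in\cS:\alpha_j>0\text{ for some dual solution}\},\qquad \cS^0=\cS\setminus\cS^+,\qquad V=\spn\{\bz_j:j\in\cS^+\}.
\]
Averaging gives a dual solution $\alpha^\circ$ whose support is exactly $\cS^+$. Note that $\zero\ne\hw\in V$.

\begin{lemma}\label{lem:hier}
There is $\bv\in V^\perp$ with $\bz_j^\top\bv\ge1$ for all $j\in\cS^0$. Equivalently, $(\bP_{V^\perp}\bz_j)_{j\in\cS^0}$ is separable.
\end{lemma}
\begin{proof}
Otherwise the convex hull of the projected family contains the origin. Then $\sum_{\cS^0}\beta_j\bz_j=\sum_{\cS^+}\gamma_j\bz_j$ for a probability vector $\beta$ and some real $\gamma_j$. For small $\varepsilon>0$, the weights $\alpha_j^\circ-\varepsilon\gamma_j$ on $\cS^+$ and $\varepsilon\beta_j$ on $\cS^0$ form a dual solution. It is positive somewhere on $\cS^0$, a contradiction.
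\end{proof}

We may therefore iterate the construction. Start with $\cJ_1=\cJ$ and $\bQ_1=\mathbf I$. As long as $\cJ_m\neq\emptyset$, let $\hw^{(m)},\cS_m^+,\cS_m^0,V_m$ be the objects above for the family $(\bQ_m\bz_j)_{j\in\cJ_m}$, and set
\[
\cJ_{m+1}=\cS_m^0,\qquad \bQ_{m+1}=\bP_{(V_1+\dots+V_m)^\perp}.
\]
The $V_m$ are nonzero, mutually orthogonal subspaces of $\spn\{\bz_j\}$. Hence the process stops after $M\le d(K-1)$ rounds. We call $M$ the \emph{depth} of the family.

In this notation, Assumption 4.1 of \citet{ravi2024} is the following condition:
\begin{equation}\label{eq:W}
\text{there are a dual solution $\alpha$ and a vector $\tw'$ with }\ \eta e^{-\bz_j^\top\tw'}=\alpha_j\ \text{ for all }j\in\cS.\tag{W}
\end{equation}
Our main theorem does not assume it.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:plateau}--\ref{as:sep} hold, let $\bw(0)$ be arbitrary, and let $\eta>0$. Suppose that at least one of the following holds:
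\begin{itemize}
\item[(a)] $\psi$ has mild growth (with no restriction on $\eta$);
\item[(b)] $\psi\ge0$, $\nabla\risk$ is $L$-Lipschitz, and $\eta<2/L$;
\item[(c)] $\inf_t\|\nabla\risk(\bw(t))\|=0$.
\end{itemize}
Then there is a vector $\tw$ such that
\begin{equation}\label{eq:expansion}
\bw(t)=\sum_{m=1}^M\hw^{(m)}\log^{\circ m}t+\tw+o(1)\qquad(t\to\infty).
\end{equation}
This vector satisfies
\begin{equation}\label{eq:limit}
\eta c\sum_{j\in\cS_m^+}e^{-\bz_j^\top\tw}\,\bQ_m\bz_j=\hw^{(m)},\qquad m=1,\dots,M,
\end{equation}
and these equations determine its projection onto $V_1+\dots+V_M$. Moreover, the following are equivalent: (i) $\bw(t)-\hw\log t$ is bounded; (ii) $\bw(t)-\hw\log t$ converges; (iii) $M=1$; (iv) condition \eqref{eq:W} holds.
\end{theorem}

In particular, $\bw(t)/\|\bw(t)\|\to\hw/\|\hw\|$ on every separable dataset. The distance between the two is $O(1/\log t)$ if $M=1$. If $M\ge2$, it is asymptotic to $\|\hw^{(2)}\|\log\log t/(\|\hw\|\log t)$, because $\hw^{(2)}\perp\hw$. The next theorem shows that the first case is typical.

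\begin{theorem}\label{thm:generic}
Fix $N,d,K$ and the labels. For Lebesgue-almost every $\bX$ such that the dataset is separable, $M=1$, and hence \eqref{eq:W} holds. If at most one class is missing from the labels, then for almost every such $\bX$ the vectors $(\bz_j)_{j\in\cS}$ are also linearly independent, so the dual solution is unique and strictly positive.
\end{theorem}

Finally, consider stochastic gradient descent,
\begin{equation}\label{eq:sgd}
\bw(t+1)=\bw(t)-\eta\sum_{n=1}^N\xi_n(t)\,\nabla(\psi\circ\bu_n)(\bw(t)),
\end{equation}
where the vectors $\boldsymbol\xi(t)\in[0,\Lambda]^N$ are i.i.d.\ and $\mathbb E\,\xi_n(t)=1$ for all $n$. After rescaling $\eta$, this covers independent, uniformly drawn minibatches of any size.

\begin{theorem}\label{thm:sgd}
Let Assumptions~\ref{as:plateau}--\ref{as:sep} hold and let $\psi$ have mild growth. For every $\eta>0$ and every $\bw(0)$, the iterates \eqref{eq:sgd} almost surely satisfy \eqref{eq:expansion} and \eqref{eq:limit} for some random vector $\tw$.
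\end{theorem}

Theorem~\ref{thm:main} is proved in Section~\ref{sec:proof}, Theorem~\ref{thm:generic} in Appendix~\ref{app:generic}, and Theorem~\ref{thm:sgd} in Appendix~\ref{app:sgd}.

\begin{remark}
Case (b) is the learning rate condition used in the proof of \citet{ravi2024}. One may take $L=\beta\sigma_{\max}^2(\bX)$ if each $\mathcal L_y$ is $\beta$-smooth, and $L=K\beta\sigma_{\max}^2(\bX)$ if $\psi$ is. Their treatment of the exponential loss shows that $\nabla\risk(\bw(t))\to\zero$ for small $\eta$, so it falls under (c). Condition (c) cannot be weakened, since \eqref{eq:expansion} implies it.
\end{remark}

\begin{remark}
Every depth occurs. Take $K=2$ and $N=d$, with $\bz_n=(\be_1-\be_2)\otimes\one_{[n]}$. Then $\hw=\bz_1/2$ and all constraints are active. The $\bz_n$ are independent, so $\cS^+=\{1\}$. Projecting gives the same example in dimension $d-1$, and hence $M=d$. So the bounded-residual conclusion does not hold for all separable datasets.
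\end{remark}

\section{Proof of the Main Result}\label{sec:proof}

We first show that all relative margins tend to infinity. The iterates then follow a differential equation whose coefficients are known only up to $o(1)$. The key observation is that this class of equations is closed under the step from one level of the SVM recursion to the next. The discretization error, the tail error and the influence of earlier levels can all be absorbed into the coefficients.

For $j=(n,k)$, let $g_j(\bw)\ge0$ be minus the partial derivative of $\psi$ at $\bu_n(\bw)$ in the coordinate that belongs to class $k$. Then $-\nabla\risk=\sum_jg_j\bz_j$. Put
\[
G(\bw)=\sum_{j\in\cJ}g_j(\bw),\qquad E(\bw)=\sum_{j\in\cJ}e^{-\bz_j^\top\bw},\qquad B=\max_j\|\bz_j\|.
\]
Since $\bz_j^\top\hw\ge1$,
\begin{equation}\label{eq:G}
G\le-\hw^\top\nabla\risk\le\|\hw\|\,\|\nabla\risk\|,\qquad \|\nabla\risk\|\le BG.
\end{equation}
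If $E(\bw)\ge\varepsilon$, some margin is at most $\log(|\cJ|/\varepsilon)$. Assumption~\ref{as:plateau} therefore gives
\begin{equation}\label{eq:plateau}
\inf\{G(\bw):E(\bw)\ge\varepsilon\}>0\qquad\text{for every }\varepsilon>0.
\end{equation}

\subsection{Divergence of the Relative Margins}

\begin{lemma}\label{lem:enter}
Each of (a) and (b) implies (c), and (c) implies $\inf_tE(\bw(t))=0$.
\end{lemma}
\begin{proof}
The last claim follows from \eqref{eq:G} and \eqref{eq:plateau}. Under (b), step $t$ lowers the nonnegative function $\risk$ by at least $\eta(1-\eta L/2)\|\nabla\risk(\bw(t))\|^2$, which gives (c).

Assume (a) and suppose that (c) fails. By \eqref{eq:G}, $G_t:=G(\bw(t))$ is bounded below by a positive constant. Hence $\Gamma_t:=\sum_{s<t}G_s\to\infty$. Again by \eqref{eq:G},
\begin{equation}\label{eq:lower}
\hw^\top\bw(t)\ge\hw^\top\bw(0)+\eta\Gamma_t,
\end{equation}
so $\|\bw(t)\|\to\infty$. Let $\bD_t=\bw(t+1)-\bw(t)$. By mild growth and continuity, for each $\varepsilon>0$ there is $C_\varepsilon$ such that both $\|\nabla\psi(\bu)\|$ and $-\nabla\psi(\bu)^\top\bu$ are at most $\varepsilon\|\bu\|+C_\varepsilon$ for all $\bu$. It follows that $G_t=o(\|\bw(t)\|)$ and
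\[
\bD_t^\top\bw(t)=-\eta\sum_n\nabla\psi(\bu_n(\bw(t)))^\top\bu_n(\bw(t))\le o(\|\bw(t)\|).
\]
Also $\|\bD_t\|\le\eta BG_t$. Therefore
\begin{equation}\label{eq:upper}
\|\bw(t+1)\|-\|\bw(t)\|\le\frac{2\bD_t^\top\bw(t)+\|\bD_t\|^2}{2\|\bw(t)\|}\le o(1)\,(1+G_t).
\end{equation}
Summing gives $\|\bw(t)\|=o(t+\Gamma_t)=o(\Gamma_t)$, which contradicts \eqref{eq:lower}.
\end{proof}

\begin{lemma}\label{lem:trap}
Let $\mu=\eta c/(2\|\hw\|^2)$. There is $\varepsilon_0>0$ such that $E(\bw)\le\varepsilon_0$ implies
\[
E(\bw-\eta\nabla\risk(\bw))\le E(\bw)-\mu E(\bw)^2.
\]
\end{lemma}
\begin{proof}
All estimates below are uniform in $\bw$ as $E=E(\bw)\to0$. Every margin is at least $\log(1/E)$, so Assumption~\ref{as:tail} gives $g_j(\bw)=(c+o(1))e^{-\bz_j^\top\bw}$. Thus $\nabla\risk=c\nabla E+o(E)$. As in \eqref{eq:G}, we have $E/\|\hw\|\le\|\nabla E\|\le BE$. For any step with $\|\bD\|=O(E)$, expanding each exponential gives
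\begin{equation}\label{eq:taylor}
E(\bw+\bD)=E+\nabla E^\top\bD+O(E^3).
\end{equation}
For $\bD=-\eta\nabla\risk(\bw)$ the right side is $E-\eta c\|\nabla E\|^2+o(E^2)\le E-2\mu E^2+o(E^2)$.
\end{proof}

By Lemma~\ref{lem:enter} the iterates reach the set $\{E\le\varepsilon_0\}$. By Lemma~\ref{lem:trap} they stay there, and
\begin{equation}\label{eq:Ezero}
E(\bw(t))\to0 .
\end{equation}

\subsection{Convergence of the Residual}

\begin{proposition}\label{prop:flow}
Let $(\bz_j)$ be a nonempty finite separable family of depth $M$ in a Euclidean space. Let $\bw(\tau)$, defined for large real $\tau$, be locally Lipschitz and satisfy almost everywhere
\begin{equation}\label{eq:flow}
\bw'(\tau)=\sum_ja_j(\tau)\,e^{-\bz_j^\top\bw(\tau)}\bz_j,\qquad\text{where }a_j(\tau)\to a_j\in(0,\infty).
\end{equation}
Then $\bw(\tau)-\sum_{m=1}^M\hw^{(m)}\log^{\circ m}\tau$ converges, and its limit $\tw$ satisfies
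\begin{equation}\label{eq:flowlimit}
\sum_{j\in\cS_m^+}a_je^{-\bz_j^\top\tw}\bQ_m\bz_j=\hw^{(m)},\qquad m=1,\dots,M.
\end{equation}
\end{proposition}

\begin{proof}
We use induction on $M$. Objects without a level index belong to the first level. Write $\bP=\bP_V$, $\bQ=\bP_{V^\perp}$ and $\theta_j=\bz_j^\top\hw\ge1$. In logarithmic time $s=\log\tau$, the residual $\br(s)=\bw(e^s)-s\hw$ satisfies
\begin{equation}\label{eq:r}
\br'(s)=\sum_jb_j(s)\,e^{-(\theta_j-1)s}e^{-\bz_j^\top\br(s)}\bz_j-\hw,\qquad b_j(s):=a_j(e^s).
\end{equation}
We consider only $s\ge1$ so large that $a_j/2\le b_j(s)\le2a_j$ for all $j$.

\medskip\noindent\textbf{Step 1: removing the non-support vectors.}
Put $u_j=\bz_j^\top\br$. Using $\hw=\sum_{\cS^+}\alpha_j^\circ\bz_j$, we get
\[
\tfrac12\big(\|\br\|^2\big)'=\sum_{j\in\cS^+}(b_je^{-u_j}-\alpha_j^\circ)u_j+\sum_{j\notin\cS^+}b_je^{-(\theta_j-1)s}\,u_je^{-u_j}.
\]
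A term of the first sum is negative when $u_j$ lies outside a fixed compact interval, and it is bounded on that interval. A term of the second sum is at most $2a_j/e$. So the derivative is bounded above, and $\|\br(s)\|=O(\sqrt s)$.

The terms of \eqref{eq:r} with $j\notin\cS$ have $\theta_j>1$. They are therefore exponentially small in $s$. Let $\boldsymbol\delta(s)$ be the integral of their sum over $[s,\infty)$, and set $\bar\br=\br+\boldsymbol\delta$. Then $\boldsymbol\delta(s)\to\zero$ and
\begin{equation}\label{eq:rbar}
\bar\br'=\sum_{j\in\cS}\bar b_j(s)\,e^{-\bz_j^\top\bar\br}\bz_j-\hw,\qquad \bar b_j(s):=b_j(s)e^{\bz_j^\top\boldsymbol\delta(s)}\to a_j .
\end{equation}

\medskip\noindent\textbf{Step 2: a potential function.}
Define
\[
F(\br)=\sum_{j\in\cS}a_je^{-\bz_j^\top\br}+\hw^\top\br,\qquad
F_+(\br)=\sum_{j\in\cS^+}\big(a_je^{-\bz_j^\top\br}+\alpha_j^\circ\bz_j^\top\br\big).
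\]
Then $F-F_+=\sum_{\cS^0}a_je^{-\bz_j^\top\br}\ge0$ and $F_+(\br)=F_+(\bP\br)$. Each summand of $F_+$ is a strictly convex, coercive function of $\bz_j^\top\br$, and these $\bz_j$ span $V$. Hence $F_+$ is strictly convex and coercive on $V$. Let $\bp\in V$ be its minimizer, and let $F_*=F_+(\bp)$. We claim that
\begin{equation}\label{eq:gap}
\inf\{\|\nabla F(\br)\|:F(\br)\ge F_*+\varepsilon\}>0\qquad\text{for every }\varepsilon>0 .
\end{equation}

To see this, suppose that $\nabla F(\br_i)\to\zero$ along a sequence. With $\bv$ from Lemma~\ref{lem:hier} we have $-\bv^\top\nabla F\ge F-F_+$. Hence $e^{-\bz_j^\top\br_i}\to0$ for $j\in\cS^0$, and so $\nabla F_+(\bP\br_i)\to\zero$. On the other hand, if $\bp'\in V$ and $\|\bp'-\bp\|\ge\rho>0$, convexity gives
\[
\|\nabla F_+(\bp')\|\ge\frac{F_+(\bp')-F_*}{\|\bp'-\bp\|}\ge\min_{\bp''\in V,\ \|\bp''-\bp\|=\rho}\frac{F_+(\bp'')-F_*}{\rho}>0 .
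\]
Thus $\bP\br_i\to\bp$ and $F(\br_i)\to F_*$. This proves \eqref{eq:gap}.

\medskip\noindent\textbf{Step 3: the component in $V$ converges.}
Since $\bz_j^\top\hw=1$ on $\cS$,
\[
\sum_{j\in\cS}a_je^{-\bz_j^\top\br}=\|\hw\|^2-\hw^\top\nabla F(\br).
\]
So \eqref{eq:rbar} can be written as $\bar\br'=-\nabla F(\bar\br)+\mathbf h(s)$ with $\|\mathbf h(s)\|\le o(1)\,(1+\|\nabla F(\bar\br)\|)$. Fix $\varepsilon>0$ and let $\kappa$ be the infimum in \eqref{eq:gap}. For large $s$, whenever $F(\bar\br)\ge F_*+\varepsilon$ we have $\|\mathbf h\|\le\|\nabla F(\bar\br)\|/2$, and therefore
\[
\frac{d}{ds}F(\bar\br(s))\le-\kappa^2/2 .
\]
The trajectory must then enter $\{F\le F_*+\varepsilon\}$ and cannot leave it. As $\varepsilon$ is arbitrary and $F_*\le F_+(\bP\bar\br)\le F(\bar\br)$, we obtain $F_+(\bP\bar\br(s))\to F_*$. Hence $\bP\bar\br(s)\to\bp$. The optimality condition for $\bp$ is
\begin{equation}\label{eq:p}
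\sum_{j\in\cS^+}a_je^{-\bz_j^\top\bp}\bz_j=\hw .
\end{equation}

\medskip\noindent\textbf{Step 4: the component in $V^\perp$.}
Let $\bq=\bQ\bar\br$, so that $\bw(\tau)=\hw\log\tau+\bp+\bq(\log\tau)+o(1)$. Projecting \eqref{eq:rbar} gives
\[
\bq'(s)=\sum_{j\in\cS^0}\Big[\bar b_j(s)e^{-\bz_j^\top\bP\bar\br(s)}\Big]e^{-(\bQ\bz_j)^\top\bq(s)}\,\bQ\bz_j .
\]
If $M=1$, the sum is empty and $\bq$ equals a constant $\tilde\bq\in V^\perp$.

If $M\ge2$, the bracket tends to $a_je^{-\bz_j^\top\bp}>0$ by Step 3. So $\bq$ solves an equation of the form \eqref{eq:flow} in $V^\perp$, for the separable family $(\bQ\bz_j)_{j\in\cS^0}$ of depth $M-1$. By induction,
\[
\bq(s)=\sum_{m=2}^M\hw^{(m)}\log^{\circ(m-1)}s+\tilde\bq+o(1),
\]
where $\tilde\bq\in V^\perp$ satisfies $\sum_{j\in\cS_m^+}a_je^{-\bz_j^\top\bp}e^{-\bz_j^\top\tilde\bq}\bQ_m\bz_j=\hw^{(m)}$ for $m\ge2$.

In both cases the expansion holds with $\tw=\bp+\tilde\bq$. Equation \eqref{eq:flowlimit} for $m=1$ is \eqref{eq:p}, because $\bz_j^\top\tilde\bq=0$ for $j\in\cS^+$.
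\end{proof}

\subsection{Tying It All Together}\label{sec:tie}

By \eqref{eq:Ezero} and Assumption~\ref{as:tail},
\begin{equation}\label{eq:discrete}
\bw(t+1)-\bw(t)=\sum_{j\in\cJ}a_{j,t}\,e^{-\bz_j^\top\bw(t)}\bz_j\longrightarrow\zero,\qquad\text{where } a_{j,t}\to\eta c .
\end{equation}
Interpolate $\bw$ linearly between integers. For $\tau\in(t,t+1)$ the interpolant satisfies \eqref{eq:flow} with
\[
a_j(\tau)=a_{j,t}\,e^{\bz_j^\top(\bw(\tau)-\bw(t))}\to\eta c .
\]
Proposition~\ref{prop:flow} now gives \eqref{eq:expansion} and \eqref{eq:limit}.

Next, suppose that $\tw$ and $\tw+\bv$ both solve \eqref{eq:limit}. Assume inductively that $\bv\perp V_1+\dots+V_{m-1}$, so that $\bQ_m\bv=\bv$. Subtract the two $m$-th equations and take the inner product with $\bv$. This gives
\[
\sum_{j\in\cS_m^+}e^{-\bz_j^\top\tw}\big(1-e^{-\bz_j^\top\bv}\big)\bz_j^\top\bv=0 .
\]
Each term is positive unless $\bz_j^\top\bv=0$, so $\bv\perp V_m$. The projection of $\tw$ onto $V_1+\dots+V_M$ is therefore unique.

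Statements (i), (ii) and (iii) are equivalent by \eqref{eq:expansion}, since $\hw^{(2)}\ne\zero$ when $M\ge2$. If $M=1$, then $\cS^+=\cS$, and \eqref{eq:limit} says that $\alpha_j=\eta ce^{-\bz_j^\top\tw}$ is a dual solution. So \eqref{eq:W} holds with $\tw'=\tw-\hw\log c$. Conversely, \eqref{eq:W} provides a dual solution that is positive on all of $\cS$, so $M=1$. This completes the proof of Theorem~\ref{thm:main}.\qed

\section{Limitations}

\paragraph{Rates} We give no rate for the $o(1)$ term in \eqref{eq:expansion}, and no bound on the length of the initial phase at large $\eta$. Such bounds would call for quantitative versions of our assumptions.

\paragraph{The constant term} The component of $\tw$ orthogonal to $V_1+\dots+V_M$ is shown to exist but is not identified. In general it depends on the initialization.

\paragraph{Constrained features} Theorem~\ref{thm:generic} refers to Lebesgue measure on $\R^{d\times N}$. It does not say whether $M=1$ is typical for normalized features or for features with an appended constant. Theorems~\ref{thm:main} and~\ref{thm:sgd} do apply to such data.

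\paragraph{Other tails} Losses whose tails are not asymptotically exponential are not covered.

\section{Conclusion}

We have described gradient descent and SGD up to a vanishing error on every separable multiclass dataset. The description does not require convexity, and for losses of mild growth it holds at every constant learning rate. The residual $\bw(t)-\hw\log t$ either converges or grows like $\log\log t$. The assumption of \citet{ravi2024} characterizes the first alternative, and it holds for almost all datasets, as they conjectured.

\begin{thebibliography}{99}

\bibitem[arXiv:2612.12209(2026)]{icl2026}
Transformers can learn multiclass classification in-context: Isotropy governs generalization. arXiv:2612.12209, 2026.

\bibitem[Bao et~al.(2025)]{bao2025}
H.~Bao, S.~Sakaue, and Y.~Takezawa. Any-stepsize gradient descent for separable data under Fenchel--Young losses. \emph{NeurIPS}, 2025.

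\bibitem[Emmanouilidis et~al.(2026)]{emmanouilidis2026}
K.~Emmanouilidis, Z.~Xu, S.~Tarmoun, L.~MacDonald, and R.~Vidal. SGD with large learning rates: General analysis \& improved rates. arXiv:2611.32762, 2026.

\bibitem[Fan et~al.(2025)]{fan2025}
C.~Fan, M.~Schmidt, and C.~Thrampoulidis. Implicit bias of spectral descent and Muon on multiclass separable data. arXiv:2502.04664, 2025.

\bibitem[Ji and Telgarsky(2019)]{ji2019}
Z.~Ji and M.~Telgarsky. The implicit bias of gradient descent on nonseparable data. \emph{COLT}, 2019.

\bibitem[Ji and Telgarsky(2021)]{ji2021}
Z.~Ji and M.~Telgarsky. Characterizing the implicit bias via a primal-dual analysis. \emph{ALT}, 2021.

\bibitem[Lyu and Li(2020)]{lyu2020}
K.~Lyu and J.~Li. Gradient descent maximizes the margin of homogeneous neural networks. \emph{ICLR}, 2020.

\bibitem[Musat and Boumal(2026)]{musat2026}
A.-A.~Musat and N.~Boumal. Gradient descent reaches arbitrary accuracy in a fixed number of large steps on multiclass logistic regression. arXiv:2610.26748, 2026.

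\bibitem[Nacson et~al.(2019)]{nacson2019}
M.~S.~Nacson, N.~Srebro, and D.~Soudry. Stochastic gradient descent on separable data: Exact convergence with a fixed learning rate. \emph{AISTATS}, 2019.

\bibitem[Novikoff(1962)]{novikoff1962}
A.~B.~J.~Novikoff. On convergence proofs on perceptrons. \emph{Symposium on the Mathematical Theory of Automata}, 1962.

\bibitem[Ravi et~al.(2024)]{ravi2024}
H.~Ravi, C.~Scott, D.~Soudry, and Y.~Wang. The implicit bias of gradient descent on separable multiclass data. \emph{NeurIPS}, 2024. arXiv:2411.01350.

\bibitem[Soudry et~al.(2018)]{soudry2018}
D.~Soudry, E.~Hoffer, M.~S.~Nacson, S.~Gunasekar, and N.~Srebro. The implicit bias of gradient descent on separable data. \emph{JMLR}, 19, 2018. Revised version: arXiv:1710.10345.

\bibitem[Wang and Scott(2024)]{wang2024}
Y.~Wang and C.~Scott. Unified binary and multiclass margin-based classification. \emph{JMLR}, 25, 2024.

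\bibitem[Whiteley(1989)]{whiteley1989}
W.~Whiteley. A matroid on hypergraphs, with applications in scene analysis and geometry. \emph{Discrete \& Computational Geometry}, 4, 1989.

\bibitem[Wu et~al.(2023)]{wu2023}
J.~Wu, V.~Braverman, and J.~D.~Lee. Implicit bias of gradient descent for logistic regression at the edge of stability. \emph{NeurIPS}, 2023. arXiv:2305.11788.

\bibitem[Wu et~al.(2024)]{wu2024}
J.~Wu, P.~L.~Bartlett, M.~Telgarsky, and B.~Yu. Large stepsize gradient descent for logistic loss: Non-monotonicity of the loss improves optimization efficiency. \emph{COLT}, 2024.

\end{thebibliography}

\appendix

\section{Losses That Satisfy the Assumptions}\label{app:losses}

\subsection{Convex losses}

\begin{lemma}
Let $\psi\ge0$ be convex, with $\nabla\psi\preceq\zero$ and an asymptotically exponential tail. Then $\psi$ is decreasing without plateaus. If also $\|\nabla\psi(\bu)\|=o(\|\bu\|)$, then $\psi$ has mild growth.
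\end{lemma}
\begin{proof}
It suffices to check Definition~\ref{def:plateau} for large $b$. Take $b$ so large that $-\partial\psi/\partial u_i\ge\frac c2e^{-u_i}$ for all $i$ whenever $\min\bu\ge b$. Given $\bu$ with $\min\bu\le b$, let $s=b-\min\bu\ge0$. Convexity along the direction $\one$ gives
\[
-\one^\top\nabla\psi(\bu)\ge-\one^\top\nabla\psi(\bu+s\one)\ge\tfrac c2e^{-b}.
\]
This proves the first claim. For the second, convexity gives $-\nabla\psi(\bu)^\top\bu\le\psi(\zero)-\psi(\bu)\le\psi(\zero)$.
\end{proof}

Under their tail condition, the first claim is Proposition G.1 of \citet{ravi2024}, which has a different proof.

For cross-entropy, the PairLogLoss and the exponential loss, the quantity $-e^{u_i}\partial\psi/\partial u_i$ equals $(1+\sum_re^{-u_r})^{-1}$, $(1+e^{-u_i})^{-1}$ and $1$, respectively. All three losses are convex and nonnegative, so they satisfy Assumptions~\ref{as:plateau} and~\ref{as:tail} with $c=1$. The first two have bounded gradients and hence mild growth.

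\subsection{Nonconvex losses}

Let $\gamma:\R\to(0,\infty)$ be continuous and bounded, with $\liminf_{u\to-\infty}\gamma(u)>0$ and $e^u\gamma(u)\to c>0$ as $u\to\infty$. Put $\psi(\bu)=\sum_i\int_{u_i}^\infty\gamma$. Since $-\partial\psi/\partial u_i=\gamma(u_i)$, Assumptions~\ref{as:plateau} and~\ref{as:tail} hold. Since $\gamma(u)$ and $u\gamma(u)$ are bounded above, $\psi$ has mild growth. One example is
\[
\gamma(u)=\frac1{1+e^u}\Big(1+\frac{\sin u}{2\log(e+u^2)}\Big).
\]
This loss is nonconvex. It violates the tail conditions of both \citet{soudry2018} and \citet{ravi2024}, because $e^u\gamma(u)-1$ is not exponentially small.

\subsection{Convexity cannot simply be deleted}\label{app:counter}

Let $K=2$ and $\psi(u)=1/(1+2e^u)$. This template is smooth, positive and strictly decreasing. Its negative derivative $\gamma(u)=\frac12e^{-u}(1+\frac12e^{-u})^{-2}$ satisfies
\[
\tfrac12e^{-u}(1-e^{-u})\le\gamma(u)\le\min\{\tfrac12e^{-u},\,2e^u\}.
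\]
So it meets every requirement that \citet{ravi2024} place on the loss, except convexity.

Take $\bx_1=(1,0)$ with $y_1=1$, and $\bx_2=(3,-1)$ with $y_2=2$. In terms of $\bv=\bw_1-\bw_2$, the margins are $u_1=v_1$ and $u_2=v_2-3v_1$. The data are separable, and a gradient step adds
\[
2\eta\,\big(\gamma(u_1)-3\gamma(u_2),\ \gamma(u_2)\big)
\]
to $\bv$. In the region $\{v_1\ge4,\ v_2\le v_1\}$ we have $u_2\le-2v_1$, and hence $4\gamma(u_2)\le8e^{-2v_1}<\frac14e^{-v_1}\le\gamma(u_1)$. Both $v_1$ and $v_1-v_2$ therefore increase, so the region is invariant. For every $\eta>0$, gradient descent started there misclassifies the second sample forever.

\section{On the Existence of $\tw$: Proof of Theorem~\ref{thm:generic}}\label{app:generic}

The labels are fixed throughout, and each $\bz_j$ is regarded as a linear function of $\bX$. We use two standard facts. First, the zero set of a nonzero polynomial is Lebesgue-null. Second, if a family of subspaces has bases that converge to a linearly independent set, then the orthogonal projectors converge to the projector onto the span of that set.

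The difficulty in the multiclass case is that one sample can carry several active constraints, which cannot be perturbed separately. The next lemma handles this.

\subsection{Strict complementarity}

\begin{lemma}\label{lem:null}
Fix $\cB\subset\cJ$ and $j_0=(n,l)\in\cJ\setminus\cB$. Let $\cU$ be the set of $\bX$ for which the vectors $\bz_j$, $j\in\cB\cup\{j_0\}$, are linearly independent. For $\bX\in\cU$, let $\bw_\cB(\bX)$ be the unique vector in $\spn\{\bz_j:j\in\cB\}$ with $\bz_j^\top\bw_\cB=1$ for all $j\in\cB$. Then the set $\{\bX\in\cU:\bz_{j_0}^\top\bw_\cB(\bX)=1\}$ is null.
\end{lemma}

\begin{proof}
Suppose not. Then $\cU$ is nonempty. It is the complement of the zero set of a Gram determinant, so it is dense. The function $\bz_{j_0}^\top\bw_\cB$ is rational, with a denominator that does not vanish on $\cU$. Hence
\begin{equation}\label{eq:identity}
\bz_{j_0}^\top\bw_\cB(\bX)=1\qquad\text{for all }\bX\in\cU .
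\end{equation}
For each sample $i$, let $C_i=\{r:(i,r)\in\cB\}$. If $C_n=\emptyset$, doubling $\bx_n$ doubles $\bz_{j_0}$ and leaves $\bw_\cB$ unchanged, which contradicts \eqref{eq:identity}. So we may fix $k\in C_n$. Put
\[
y=y_n,\qquad \ba=\be_l-\be_k,\qquad \ba'=\be_y-\be_k .
\]
Then $\ba\otimes\bx_n=\bz_{n,k}-\bz_{j_0}$ and $\ba'\otimes\bx_n=\bz_{n,k}$.

\medskip\noindent\textbf{Step 1: an orthogonality relation.}
Consider the space of weights for which the classes in each $C_i$ are tied:
\[
\cT(\bX)=\{\bw:\text{for every $i$, the score }\bw_r^\top\bx_i\text{ is the same for all }r\in C_i\}.
\]
Choose one element $k_i$ of each nonempty $C_i$. The space $\cT(\bX)^\perp$ is spanned by the differences $\bz_{i,r}-\bz_{i,k_i}$ with $r\in C_i\setminus\{k_i\}$. Let $\cU'\supseteq\cU$ be the set of $\bX$ for which these differences are linearly independent. Membership in $\cU'$ depends only on $\dim\cT(\bX)$, and $\bP_{\cT(\bX)}$ is continuous on $\cU'$. We claim that
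\begin{equation}\label{eq:orth}
(\ba\otimes\bx_n)^\top\,\bP_{\cT(\bX)}\,(\ba'\otimes\bx_n)=0\qquad\text{for all }\bX\in\cU'.
\end{equation}

By density and continuity, it suffices to treat $\bX\in\cU$. For $\bb\in\R^N$, let $\bw^{\bb}$ be the unique vector in $\spn\{\bz_j:j\in\cB\}$ with $\bz_{i,r}^\top\bw^{\bb}=b_i$ for all $(i,r)\in\cB$. If no $b_i$ is zero, then $\bw^{\bb}$ is the vector $\bw_\cB$ of the dataset with columns $\bx_i/b_i$. That dataset also lies in $\cU$, so \eqref{eq:identity} gives $\bz_{j_0}^\top\bw^{\bb}=b_n$. In other words, $(\ba\otimes\bx_n)^\top\bw^{\bb}=0$. By linearity this holds for all $\bb$.

The vector $\bP_{\cT(\bX)}\bz_{n,k}$ lies in $\spn\{\bz_j:j\in\cB\}$, because both $\bz_{n,k}$ and $\cT(\bX)^\perp$ do. It also lies in $\cT(\bX)$, so its inner product with $\bz_{i,r}$ is the same for all $r\in C_i$. It is therefore of the form $\bw^{\bb}$, which proves \eqref{eq:orth}.

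\medskip\noindent\textbf{Step 2: reduction to the scores of one sample.}
The set $\cU$ is invariant under invertible linear maps of $\R^d$, and $\bx_n\ne\zero$ on $\cU$. So we can fix $\bX\in\cU$ with $\bx_n=(1,0,\dots,0)$. Split off the first feature by writing
\[
\bx_i=(\rho_i,\bar\bx_i),\qquad\bw_r=(f_r,\bar\bw_r),\qquad\bw=(\bff,\bar\bW).
\]
The barred parts are empty if $d=1$. Here $\bff\in\R^K$ is the score vector of sample $n$. In these coordinates, $\ba\otimes\bx_n=(\ba,\zero)$ and $\ba'\otimes\bx_n=(\ba',\zero)$. Let
\[
\cF=\{\bff\in\R^K:(\bff,\bar\bW)\in\cT(\bX)\text{ for some }\bar\bW\}.
\]
Then
\begin{equation}\label{eq:F}
\one\in\cF,\qquad\ba\notin\cF^\perp,\qquad\ba'\notin\cF^\perp .
\end{equation}
The first statement holds because weights with equal columns lie in $\cT(\bX)$. For the other two, note that every element of $\cT(\bX)^\perp$ is a combination of $(\bz_j)_{j\in\cB}$ whose coefficients sum to zero. Since $\bX\in\cU$, neither $\bz_{n,k}-\bz_{j_0}$ nor $\bz_{n,k}$ is such a combination.

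For $\bom\in\cF$ with no zero entry, write $\cF/\bom=\{\bff/\bom:\bff\in\cF\}$, with entrywise division. We claim that
\begin{equation}\label{eq:orth2}
\ba^\top\bP_{\cF/\bom}\,\ba'=0\qquad\text{for every such }\bom .
\end{equation}
Choose $(\bom,\bar\bW^\circ)\in\cT(\bX)$. Let $\sigma_i$ be the common value of $\omega_r\rho_i+(\bar\bw_r^\circ)^\top\bar\bx_i$ over $r\in C_i$, and let $\sigma_i=0$ if $C_i=\emptyset$. For $s>0$, let $\bX^s$ be the dataset with columns $\bx_i^s=(\sigma_i,s\bar\bx_i)$. Define an invertible linear map $\Phi_s$ on weights, column by column:
\[
(\Phi_s\bw)_r=\Big(\frac{f_r}{\omega_r},\ \frac1s\Big(\bar\bw_r-\frac{f_r}{\omega_r}\bar\bw_r^\circ\Big)\Big).
\]
For $r\in C_i$,
\[
(\Phi_s\bw)_r^\top\bx_i^s=\frac{f_r}{\omega_r}\big(\omega_r\rho_i+(\bar\bw_r^\circ)^\top\bar\bx_i\big)+\Big(\bar\bw_r-\frac{f_r}{\omega_r}\bar\bw_r^\circ\Big)^{\!\top}\bar\bx_i=\bw_r^\top\bx_i .
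\]
Hence $\cT(\bX^s)=\Phi_s\cT(\bX)$. The dimension is unchanged, so $\bX^s\in\cU'$. Since $k\in C_n$, we also have $\bx_n^s=\omega_k\bx_n$. Applying \eqref{eq:orth} to $\bX^s$ and dividing by $\omega_k^2$ gives
\begin{equation}\label{eq:orths}
(\ba,\zero)^\top\bP_{\cT(\bX^s)}(\ba',\zero)=0 .
\end{equation}

Let $\cT_0$ be the subspace of $\cT(\bX)$ on which $\bff=\zero$. Extend a basis of $\cT_0$ to a basis of $\cT(\bX)$. The $\bff$-parts of the added vectors form a basis of $\cF$. The map $\Phi_s$ acts on $\cT_0$ as the scalar $1/s$, so it preserves $\cT_0$. For each added vector, $\Phi_s(\bff,\bar\bW)\to(\bff/\bom,\zero)$ as $s\to\infty$. Thus $\bP_{\cT(\bX^s)}$ converges to the projector onto the orthogonal sum
\[
\big((\cF/\bom)\times\{\zero\}\big)\oplus\cT_0 .
\]
Letting $s\to\infty$ in \eqref{eq:orths} proves \eqref{eq:orth2}.

\medskip\noindent\textbf{Step 3: a choice of $\bom$ that violates \eqref{eq:orth2}.}
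Let $\cF_0=\{\bff\in\cF:f_k=0\}$ and $\cF_1=\{\bff\in\cF_0:f_l=0\}$. Partition $[K]$ into
\[
A=\{r:f_r=0\text{ for all }\bff\in\cF_0\},\qquad A'=\{r\notin A:f_r=0\text{ for all }\bff\in\cF_1\},
\]
and the remainder $A''$. For $\bff\in\cF$ we have $\bff-f_k\one\in\cF_0$. So \eqref{eq:F} shows that $l\notin A$ and $y\notin A$. By definition, $k\in A$ and then $l\in A'$.

A real vector space is not a finite union of proper subspaces. We can therefore pick $\boldsymbol\varphi\in\cF_0$ that vanishes exactly on $A$, and $\boldsymbol\chi\in\cF_1$ that vanishes exactly on $A\cup A'$. Then $\cF=\R\one\oplus\R\boldsymbol\varphi\oplus\cF_1$. For small $\varepsilon>0$, the vector
\[
\bom=\boldsymbol\chi+\varepsilon\boldsymbol\varphi+\varepsilon^2\one\in\cF
\]
has no zero entry. As $\varepsilon\to0$,
\[
\varepsilon^2\one/\bom\to\one_A,\qquad\varepsilon\boldsymbol\varphi/\bom\to\one_{A'} .
\]
For $\bff\in\cF_1$, the vector $\bff/\bom$ tends to the vector that equals $f_r/\chi_r$ on $A''$ and zero elsewhere. This limit is an injective linear function of $\bff$.

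Hence $\bP_{\cF/\bom}$ converges to the projector $\bP_\infty$ onto the orthogonal sum of $\R\one_A$, $\R\one_{A'}$ and a subspace supported on $A''$. Since $k\in A$, $l\in A'$ and $y\notin A$,
\[
\bP_\infty\ba=\frac{\one_{A'}}{|A'|}-\frac{\one_A}{|A|},\qquad (\ba')^\top\bP_\infty\ba=\frac{(\one_{A'})_y}{|A'|}+\frac1{|A|}>0 .
\]
This contradicts \eqref{eq:orth2}.
\end{proof}

Now let $\bX$ be separable with $M\ge2$. Choose $\cB\subseteq\cS^+$ that indexes a basis of $V$, and choose $j_0\in\cS^0$. Lemma~\ref{lem:hier} gives $\bz_{j_0}\notin V$, so $\bX\in\cU$. Since $\hw\in V$ and the constraints in $\cB$ are active, $\hw=\bw_\cB(\bX)$. Since $j_0$ is active, $\bX$ lies in the null set of Lemma~\ref{lem:null}. There are finitely many pairs $(\cB,j_0)$, so $M=1$ for almost every separable $\bX$. Condition \eqref{eq:W} then holds for every $\eta>0$, by Theorem~\ref{thm:main} applied to cross-entropy.

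\subsection{Linear independence of the active constraints}

Assume that at most one class is missing from the labels. Then the columns $\hw_1,\dots,\hw_K$ of the SVM solution are distinct. Indeed, one of any two classes is the label of some sample, and that sample's constraint separates the two columns.

Suppose that $(\bz_j)_{j\in\cS}$ is linearly dependent on a non-null set of separable datasets. Then there are a set $\cB$, a pair $j_0=(n,l)\notin\cB$, and a non-null set $\Omega$ of separable datasets on which the following hold: $\cB\cup\{j_0\}\subseteq\cS$, the family $(\bz_j)_{j\in\cB}$ is independent, and $\bz_{j_0}$ lies in its span.

The Gram determinant of $(\bz_j)_{j\in\cB\cup\{j_0\}}$ vanishes on $\Omega$, hence identically. So on the open set $\mathcal O$ where $(\bz_j)_{j\in\cB}$ is independent, there are unique coefficients $\lambda_j(\bX)$, supported on $\cB\cup\{j_0\}$, such that
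\begin{equation}\label{eq:dep}
\sum_j\lambda_j(\bX)\,\bz_j(\bX)=\zero,\qquad\lambda_{j_0}=1 .
\end{equation}
They are rational functions of $\bX$. On $\Omega$, taking the inner product with $\hw$ gives $\sum_j\lambda_j=0$. This identity therefore holds on all of $\mathcal O$.

Fix a dataset in $\Omega$ and its SVM solution $\hw$. Take the inner product of \eqref{eq:dep} with this fixed vector, and differentiate with respect to $\bx_i$ at the chosen dataset. The terms containing derivatives of the $\lambda_j$ sum to zero, because $\bz_j^\top\hw=1$ and $\sum_j\lambda_j\equiv0$. What remains is
\[
\sum_r\lambda_{i,r}(\hw_{y_i}-\hw_r)=\zero .
\]
Taking the inner product with $\bx_i$ gives $\sum_r\lambda_{i,r}=0$. Substituting this into the last display and into \eqref{eq:dep}, we obtain
\[
\sum_r\lambda_{i,r}\hw_r=\zero\quad\text{for all }i,\qquad\sum_i\lambda_{i,r}\bx_i=\zero\quad\text{for all }r .
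\]

For $\bv\in\R^d$, put $\lambda'_{i,r}=\lambda_{i,r}\,\bv^\top\hw_r$. Then $\sum_r\lambda'_{i,r}=0$ for all $i$, and $\sum_i\lambda'_{i,r}\bx_i=\zero$ for all $r$. Hence $\sum_j\lambda'_j\bz_j=\zero$. The dependence is unique up to scale, so $\lambda'=(\bv^\top\hw_l)\lambda$.

Since $\lambda_{n,l}=1$ and $\sum_r\lambda_{n,r}=0$, some $k\ne l$ has $\lambda_{n,k}\ne0$. It follows that $\bv^\top\hw_k=\bv^\top\hw_l$ for every $\bv$. This contradicts the distinctness of the columns and completes the proof of Theorem~\ref{thm:generic}.\qed

\section{Proof of Theorem~\ref{thm:sgd}}\label{app:sgd}

Write $E_t=E(\bw(t))$, $G_t=G(\bw(t))>0$ and $\bD_t=\bw(t+1)-\bw(t)$. Let $\mathbb E_t$ denote conditional expectation given $\boldsymbol\xi(0),\dots,\boldsymbol\xi(t-1)$. Then
\[
\bD_t=\eta\sum_{(n,k)\in\cJ}\xi_n(t)g_{n,k}(\bw(t))\bz_{n,k},\qquad\mathbb E_t\bD_t=-\eta\nabla\risk(\bw(t)),\qquad\|\bD_t\|\le\eta B\Lambda G_t .
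\]
For each fixed $t$, all of these random variables are bounded.

\medskip\noindent\textbf{Step 1: $\inf_tE_t=0$ almost surely.}
Let $\hat G_t=\sum_{(n,k)}\xi_n(t)g_{n,k}(\bw(t))$. The ratio $\zeta_t=\hat G_t/G_t$ lies in $[0,\Lambda]$ and satisfies $\mathbb E_t\zeta_t=1$. By the strong law for bounded martingale differences, $t^{-1}\sum_{s<t}\zeta_s\to1$ almost surely.

Consider a path on which this limit holds and $\inf_tE_t>0$. By \eqref{eq:plateau}, $\inf_tG_t>0$. So $\hat\Gamma_t=\sum_{s<t}\hat G_s$ grows at least linearly. Because $0\le\xi_n\le\Lambda$, the derivations of \eqref{eq:lower} and \eqref{eq:upper} apply along this path with $\hat G_t$ in place of $G_t$. They give
\[
\hw^\top\bw(t)\ge\hw^\top\bw(0)+\eta\hat\Gamma_t,\qquad\|\bw(t)\|=o(t+\hat\Gamma_t)=o(\hat\Gamma_t),
\]
which is a contradiction.

\medskip\noindent\textbf{Step 2: $\sum_tE_t^2<\infty$ almost surely.}
When $E_t$ is small, $G_t=O(E_t)$, so \eqref{eq:taylor} applies to every possible step $\bD_t$. Take conditional expectations and argue as in Lemma~\ref{lem:trap}. This yields $\varepsilon_0>0$ such that
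\[
E_t\le\varepsilon_0\quad\Longrightarrow\quad\mathbb E_tE_{t+1}\le E_t-\mu E_t^2 .
\]
Fix $\delta\in(0,1)$. Let $T$ be the first time at which $E_t\le\delta\varepsilon_0$. It is almost surely finite by Step 1. Let $T'$ be the first later time at which $E_t>\varepsilon_0$. The process $(E_{\min\{T+t,T'\}})_{t\ge0}$ is a nonnegative supermartingale. The maximal inequality, and summation of the last display, give
\[
\mathbb P(T'<\infty)\le\delta,\qquad\mu\,\mathbb E\sum_{T\le t<T'}E_t^2\le\delta\varepsilon_0 .
\]
So $\sum_tE_t^2<\infty$ with probability at least $1-\delta$, and $\delta$ is arbitrary.

\medskip\noindent\textbf{Step 3: removing the noise.}
The martingale differences $\boldsymbol\nu_t=\bD_t-\mathbb E_t\bD_t$ satisfy $\mathbb E_t\|\boldsymbol\nu_t\|^2\le(\eta B\Lambda G_t)^2$. By Step 2 and Assumption~\ref{as:tail}, these bounds are almost surely summable. A martingale with square-integrable increments converges almost surely on the event that its conditional variances are summable. Hence $\sum_t\boldsymbol\nu_t$ converges almost surely.

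Put $\bv(t)=\bw(t)+\sum_{s\ge t}\boldsymbol\nu_s$. Then $\bv(t)-\bw(t)\to\zero$. Since $E_t\to0$,
\[
\bv(t+1)-\bv(t)=-\eta\nabla\risk(\bw(t))=\sum_j(\eta c+o(1))\,e^{-\bz_j^\top\bv(t)}\bz_j\longrightarrow\zero .
\]
This is \eqref{eq:discrete} for $\bv$. The argument of Section~\ref{sec:tie}, applied path by path, gives \eqref{eq:expansion} and \eqref{eq:limit} for $\bv$, and hence for $\bw$.\qed

\end{document}
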